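# Fourth Roots Are Optimal: The Tradeoff Between Bandwidth and Error in Multi-Epoch Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A banded inverse factorization of bandwidth $p$ lets private training use correlated noise while keeping, or regenerating, only $p-1$ past noise vectors. For $n$ iterations and $k$ epochs, the best known guarantee, that of $\gamma$-BIFR, stays at $O(k+\sqrt k\,n^{1/4})$ for all $2\le p\le\sqrt n$. We give an explicit Toeplitz factorization with error
$$O\big(k+\sqrt k\log p+\sqrt k\,(n/p)^{1/4}\big),$$
and prove that this order is optimal among all banded inverse factorizations, Toeplitz or not. The matching bounds extend to every separation and every number of participations. For all $p=o(n)$ and any number of full epochs, we also determine the optimal error up to a factor $1+o(1)$.

## 1 Introduction

Differentially private stochastic gradient descent protects training examples by clipping their gradients and adding independent Gaussian noise (Abadi et al., 2016). This noise accumulates in the model. The matrix factorization mechanism (Li et al., 2015; Denisov et al., 2022) slows the accumulation by letting later noise cancel earlier noise. It also applies when examples are used repeatedly (Choquette-Choo et al., 2023; Kalinin & Lampert, 2024).

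Cancellation requires access to old noise vectors, each as large as the model. Buffered methods store a few running combinations of them (Dvijotham et al., 2024). Banded inverse methods use only the last $p-1$ vectors, which can be replayed from a pseudorandom generator. The bandwidth $p$ therefore measures their cost in either memory or time.

Three explicit banded inverse factorizations have been analyzed. The Banded Inverse Square Root (BISR) of Kalinin et al. (2025) attains the optimal order of error once the bandwidth is somewhat longer than an epoch. DP-$\lambda$CGD (Kalinin et al., 2026a) has $p=2$ and error $\Theta(k+\sqrt k\,n^{1/4})$. The closest work to ours, $\gamma$-BIFR (Kalinin et al., 2026b), interpolates between the two. Its guarantee, however, does not decrease in order until $p$ exceeds $\sqrt n$. To our knowledge, no lower bound for the class has captured the dependence on $p$, so it was open whether this plateau is necessary.

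We show that it is not, and we determine the best error at each bandwidth.

**Contributions.**

- We introduce the explicit Offset Banded Inverse (OBI) factorization. Its error bound is never worse in order than that of $\gamma$-BIFR, and it is polynomially better at intermediate bandwidths when there are few epochs; see Section 3.
- We prove a matching lower bound for all banded inverse factorizations and all parameter values; see Theorem 1.
- We find the optimal leading constant for $p=o(n)$ and any number of full epochs; see Theorem 2.

## 2 Background

Index the iterations by $0,\dots,n-1$, and let $E$ be the $n\times n$ lower triangular matrix of ones. Given a factorization $E=BC$ with $C$ invertible, the mechanism perturbs the stream of clipped gradients by $C^{-1}z$, where $z$ has independent Gaussian entries. The prefix sums then carry the noise $Bz$. We call $C$ the *strategy matrix* and $Q=C^{-1}$ the *correlation matrix*.

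We use $b$-min-separated participation (Choquette-Choo et al., 2023). A set of iterations is *admissible* if it has at most $k$ elements and any two of them are at least $b$ apart. Throughout, $1\le k\le n/b$. The case $n=kb$ describes $k$ full epochs. The sensitivity is
$$\operatorname{sens}_{k,b}(C)=\sup_Y\|CY\|_F,$$
where $Y\in\mathbb R^{n\times d}$ has rows of norm at most one that vanish outside an admissible set. Our results hold for every $d\ge1$.

Noise proportional to the sensitivity gives differential privacy, even for adaptively chosen gradients (Denisov et al., 2022). After removing factors common to all factorizations, the root mean squared error (RMSE) is
$$\mathcal E(B,C)=\|B\|_F\cdot\operatorname{sens}_{k,b}(C)/\sqrt n .$$

The factorization is *banded inverse with bandwidth $p$* if $Q_{ts}=0$ unless $0\le t-s\le p-1$. Let $\mathcal E_p^*$ be the infimum of $\mathcal E(B,C)$ over this class, with no Toeplitz or sign assumption. We write $m=p-1$. The main theorem of Kalinin et al. (2026b) states that, for $2\le p\le n$, tuned $\gamma$-BIFR has error
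$$O\left(\sqrt k\log p+\sqrt{\frac{nk}b}+\sqrt{\frac{nk\log(1+p/\sqrt n)}p}+\sqrt{\frac{kp\log p}b}\right).\tag{1}$$

## 3 Offset Banded Inverse (OBI)

In $\gamma$-BIFR, one exponent decides both how much of a noise vector is never canceled and how long the rest survives. Making the first quantity small forces almost all cancellation into the next step, which leaves most of the band unused.

We choose the two quantities separately. Starting from the $j^{-3/2}$ decay of BISR, we add a constant offset that spreads the cancellation over the band. We then set the uncanceled amount through the main diagonal. A constant offset also appears, in the strategy matrix, in the $1/j+c$ factorization of McKenna (2025).

**Definition 1 (OBI).** Let
$$T_0=\sqrt{nm},\qquad \kappa=\min\{k,\lceil T_0/b\rceil\},\qquad H=\sqrt\kappa\,(n/m)^{1/4},$$
$$w_j=j^{-3/2}+\sqrt H\,m^{-3/2}+k^{1/4}(j+kb)^{-3/2}\qquad(1\le j\le m).$$
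The OBI correlation matrix is lower triangular Toeplitz with first column
$$\Big(\sqrt{H/n}+\sum_{j=1}^m w_j,\ -w_1,\ \dots,\ -w_m,\ 0,\ \dots,\ 0\Big).$$

The third summand of $w_j$ is needed only when $m>kb$.

**Theorem 1.** *For $2\le p\le n$ and $1\le k\le n/b$, let*
$$\Psi=\sqrt k\log p+\sqrt k\Big(\frac np\Big)^{1/4}+\min\left\{\sqrt{\frac{nk}b},\ k\Big(\frac np\Big)^{1/4}\right\}+k\log\Big(1+\frac p{kb}\Big).$$
*OBI has error $O(\Psi)$, and every banded inverse factorization of bandwidth $p$ has error $\Omega(\Psi)$. The constants are absolute. In particular, for $n=kb$,*
$$\mathcal E_p^*=\Theta\big(k+\sqrt k\log p+\sqrt k\,(n/p)^{1/4}\big).$$

The lower bound follows from the next lemma, which turns any test sequence into an error bound. We identify a finitely supported real sequence $v$ with $v(x)=\sum_tv_tx^t$, and write $\|v\|$ for its $\ell_2$ norm.

**Lemma 1 (Lower bounds from test sequences).** *Let $n\ge16$, $1\le K\le k$ and $(K-1)b\le n/8$. Let $v\neq0$ be supported in $[-n/8,n/8]$. Then*
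$$\mathcal E_p^*=\Omega\Big(\frac1A\sqrt{\frac kK}\sum_{j=0}^{K-1}v_{jb}\Big)$$
*for each of the two choices*
$$A=A_1:=\max_{|x|=1}|(1-x)v(x)|,\qquad A=A_2:=\sqrt m\,\|(1-x)v\|+\|v\|/\sqrt n .$$

The choice $A_1$ is a form of the duality behind nuclear norm lower bounds (Matoušek et al., 2020; Henzinger et al., 2023). As in Kalinin et al. (2025), a probabilistic argument handles repeated participation. The choice $A_2$ is the new part, and it detects the bandwidth.

**Comparison with $\gamma$-BIFR and BISR.** Each term of $\Psi$ is at most a constant times a term of (1). This follows from $\sqrt{p/n}=O(\log(1+p/\sqrt n))$ and $\log(1+u)\le\sqrt u$.

For fixed $k$, $n=kb$ and $p=n^a$ with $0<a<1$, the bound (1) is $n^{\min\{1/4,\,(1-a)/2\}}$ up to logarithms. OBI attains $n^{(1-a)/4}$, a smaller exponent for every such $a$. At $p=\sqrt n$, the guarantee drops from $n^{1/4}$ to $n^{1/8}$.

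For $n=kb$, the optimum over unrestricted factorizations is $\Theta(k+\sqrt k\log n)$, and BISR attains it with $p$ of order $b\log b$ (Kalinin et al., 2025). By Theorem 1, a bandwidth $p\ge2$ allows this order exactly when
$$p=\Omega\big(n/(k+\log^2n)^2\big).$$

**Noise regeneration.** OBI differs from $\gamma$-BIFR only in the values of $p$ Toeplitz coefficients. It can therefore use the replay technique of Kalinin et al. (2026a) at the same cost per step.

### 3.1 The Optimal Leading Constant

The constant depends on how the privacy budget is divided among the epochs. The following function $G(N)$ is the cost of protecting an iteration when $N$ steps remain:
$$\psi(N)^2=\min_{T>0}\ \frac12\coth\Big(\frac b{2T}\Big)\Big(\frac NT+\frac Tm\Big),\qquad G(N)=\psi(N)+\frac{\log n}\pi .$$

**Theorem 2.** *Along any sequence of parameters with $n=kb$, $p\ge2$ and $p/n\to0$, we have $\mathcal E_p^*=(1+o(1))\Upsilon$, where*
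$$\Upsilon^2=\frac1n\sum_{\ell=0}^{b-1}\Big(\sum_{j=0}^{k-1}G(n-\ell-jb)\Big)^2 .$$

The formula simplifies for few epochs and for many.

**Corollary 1.** *In the setting of Theorem 2:*

*(a) If $k+\log^2n=o(\sqrt{n/p})$, then*
$$\mathcal E_p^*\sim\alpha_k\sqrt k\Big(\frac n{p-1}\Big)^{1/4},\qquad \alpha_k^2=k^{-5/2}\int_0^1\Big(\sum_{j=0}^{k-1}(j+u)^{1/4}\Big)^2du .$$
*Here $\alpha_1=\sqrt{2/3}$ and $\alpha_k\to4/5$ as $k\to\infty$.*

*(b) If $\sqrt{n/p}=o(k)$, then $\mathcal E_p^*\sim\frac23k+\frac1\pi\sqrt k\log n$.*

For $b=1$, part (b) agrees with the full-batch optimum $(1+o(1))2n/3$ of Kalinin et al. (2026a).

The factorization attaining Theorem 2 varies over time. It applies the square root factorization (Fichtenberger et al., 2023) inside blocks of length $m$, and DP-$\lambda$CGD with a varying $\lambda$ to the block totals. Separating blocks from their totals goes back to Chan et al. (2011), and Andersson et al. (2026) express this idea as a matrix factorization. Our contribution to the construction is the choice of weights that matches the lower bound.

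## Conclusion and Future Directions

We determined the order of the optimal banded inverse error for all parameters, and attained it with explicit Toeplitz coefficients. We also found the leading constant for full epochs and sublinear bandwidth.

Theorem 2 does not cover $kb<n$ or $p=\Theta(n)$. All results concern RMSE without amplification, and we report no training experiments. Finding the corresponding tradeoff under subsampling is a natural next step.

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- J. D. Andersson, P. Arkhipov, B. Jacobsen, N. Kalinin, L. Wurzinger. Continual counting on unbounded streams with user-level differential privacy. arXiv:2612.25604, 2026.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- C. A. Choquette-Choo et al. (Amplified) banded matrix factorization: A unified approach to private training. NeurIPS, 2023.
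- C. A. Choquette-Choo et al. Correlated noise provably beats independent noise for differentially private learning. ICLR, 2024.
- S. Denisov et al. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS, 2022.
- K. Dvijotham et al. Efficient and near-optimal noise generation for streaming differential privacy. FOCS, 2024.
- H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. ICML, 2023.
- G. H. Golub, C. F. Van Loan. *Matrix Computations*, 4th edition, 2013.
- M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. SODA, 2023.
- N. P. Kalinin, C. H. Lampert. Banded square root matrix factorization for differentially private model training. NeurIPS, 2024.
- N. P. Kalinin, R. McKenna, J. Upadhyay, C. H. Lampert. Back to square roots: An optimal bound on the matrix factorization error for multi-epoch differentially private SGD. arXiv:2505.12128, 2025.
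- N. P. Kalinin, R. McKenna, R. Pagh, C. H. Lampert. DP-$\lambda$CGD: Efficient noise correlation for differentially private model training. arXiv:2601.22334, 2026a.
- N. P. Kalinin, A. Rehn, J. D. Andersson, A. Honkela, C. H. Lampert. Beyond square roots: A memory-efficient explicit factorization for multi-epoch private learning. arXiv:2605.18379, 2026b.
- C. Li et al. The matrix mechanism: Optimizing linear counting queries under differential privacy. VLDB Journal, 2015.
- J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. IMRN, 2020.
- R. McKenna. Scaling up the banded matrix factorization mechanism for differentially private ML. ICLR, 2025.

## A Proofs

Sections A.1 and A.2 bound the sensitivity and the Frobenius norm for OBI. Section A.3 proves Lemma 1 and Theorem 1. Section A.4 collects properties of $\psi$ and deduces Corollary 1 from Theorem 2. Sections A.5 and A.6 prove the two halves of Theorem 2.

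Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. We use Parseval's identity and $\|fg\|\le\|f\|_1\|g\|$ freely.

### A.1 Bounding the Sensitivity via Fourier Analysis

The coefficients of the OBI strategy matrix need not decrease, so we do not use the sensitivity formula of Kalinin & Lampert (2024). We work in the frequency domain, as do Choquette-Choo et al. (2024) and Andersson et al. (2026).

The symbol of the OBI correlation matrix is
$$q(x)=\sqrt{H/n}+\sum_{j=1}^mw_j(1-x^j).$$
Its real part is positive on the closed unit disk, so $1/q$ is analytic there. Fix $Y$ as in the definition of sensitivity, with rows $Y_t$, and put $Y(x)=\sum_tY_tx^t$. The rows of $CY$ are the first $n$ Taylor coefficients of $Y(x)/q(x)$. Hence
$$\|CY\|_F^2\le\int_{-\pi}^{\pi}\frac{d\mu(\theta)}{|q(e^{i\theta})|^2},\qquad d\mu=\frac1{2\pi}\|Y(e^{i\theta})\|_2^2\,d\theta.\tag{2}$$

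The next lemma is a standard estimate of large sieve type.

**Lemma 2 (Spectral mass).** *The density of $\mu$ is at most $k^2$. For every integer $L\ge1$,*
$$\mu([-\pi/L,\pi/L])\lesssim\frac kL\min\{k,\lceil L/b\rceil\}.$$

*Proof.* The first claim is the triangle inequality. Each coefficient of $(1+x+\dots+x^{L-1})Y(x)$ is a sum of at most $\min\{k,\lceil L/b\rceil\}$ nonzero rows, and each row occurs in $L$ coefficients. By Cauchy–Schwarz, the squared norms of the coefficients sum to at most $kL\min\{k,\lceil L/b\rceil\}$. Finally, $|1+x+\dots+x^{L-1}|\ge2L/\pi$ for $x=e^{i\theta}$ with $|\theta|\le\pi/L$. ∎

### A.2 Symbol and Matrix Norm Bounds

**Lemma 3 (Lower bounds for the symbol).**

- *(a) If $|\theta|\le\pi/m$, then $|q(e^{i\theta})|^2\gtrsim\frac Hn(1+T_0^2\theta^2)$.*
- *(b) If $\pi/m\le|\theta|\le\pi/(kb)$, then $|q(e^{i\theta})|^2\gtrsim\sqrt k\,|\theta|$.*
- *(c) If $\pi/\min\{m,kb\}\le|\theta|\le\pi$, then $|q(e^{i\theta})|^2\gtrsim|\theta|+1/(bH)$.*

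*Proof.* By symmetry, let $\theta\ge0$. In case (a), all summands of $q$ lie in one closed quadrant of $\mathbb C$, and $|1-e^{ij\theta}|\ge2j\theta/\pi$. Therefore
$$|q|\gtrsim\sqrt{H/n}+\sqrt H\,m^{-3/2}\sum_{j\le m}j\theta\gtrsim\sqrt{H/n}\,(1+T_0\theta).$$

Next let $L$ be an integer with $\pi/\theta\le L\le m$. Then $\sum_{j=1}^L\cos j\theta\le1/(2\sin(\theta/2))\le L/2$. Since the $w_j$ decrease,
$$|q|\ge\operatorname{Re}q\ge w_L\sum_{j=1}^L(1-\cos j\theta)\ge Lw_L/2.\tag{3}$$
Take $L=\lceil\pi/\theta\rceil$. The first summand of $w_L$ gives $|q|^2\gtrsim\theta$. In case (b) we have $L\ge kb$, and the third summand gives $|q|^2\gtrsim\sqrt k\,\theta$.

For the remaining term in (c), apply (3) with $L=\min\{m,kb\}$.

- If $m\le kb$, then $m/b\le\kappa\le H^2$. The offset gives $|q|^2\gtrsim H/m\ge1/(bH)$.
- If $m>kb$, then $\kappa=k$ and $H\ge\sqrt k$. The third summand gives $|q|^2\gtrsim1/(b\sqrt k)\ge1/(bH)$. ∎

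**Lemma 4 (Norm bounds for OBI).** *Let $M=H+\log p+\sqrt k\log(1+p/(kb))$. Then $\|B\|_F^2\lesssim nM$ and $\operatorname{sens}_{k,b}(C)^2\lesssim kM$.*

*Proof.* The $t$-th Toeplitz coefficient of $B=EQ$ is $\sqrt{H/n}+\sum_{t<j\le m}w_j$. The sum is empty for $t\ge m$. For $t<m$ it is
$$O\big((t+1)^{-1/2}+\sqrt{H/m}+k^{1/4}(t+1+kb)^{-1/2}\big).$$
Summing the squares shows that every row of $B$ has squared norm $O(M)$.

For the sensitivity, split (2) into the three ranges of Lemma 3. Sums over $L$ below run over the powers of two $1,2,4,\dots$

In range (a), let $L$ be the largest power of two not exceeding $\min\{\pi/|\theta|,T_0\}$. Then $|q|^{-2}\lesssim(n/H)(L/T_0)^2$ and $|\theta|\le\pi/L$. By Lemma 2, this range contributes at most a constant times
$$\frac nH\sum_{L\le T_0}\frac{L^2}{T_0^2}\cdot\frac{k\kappa}L\lesssim\frac{nk\kappa}{HT_0}=kH .$$

In range (b), the density bound gives a contribution of $O\big(k^{3/2}\log(1+m/(kb))\big)$.

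In range (c), let $L$ be the largest power of two not exceeding $\min\{\pi/|\theta|,bH\}$. Then $|q|^{-2}\lesssim L$ and $L\le m$. By Lemma 2, the contribution is at most a constant times
$$\sum_{L\le\min\{m,bH\}}k(1+L/b)\lesssim k(\log p+H).\qquad∎$$

### A.3 Error Bounds

We record four identities and inequalities for an arbitrary banded inverse factorization. First, for vectors $g,v\in\mathbb R^n$,
$$\langle g,v\rangle=\langle Cg,Q^\top v\rangle.\tag{4}$$
Second, let the $g_i$ be indicators of disjoint sets whose union is admissible. Averaging $\|C\sum_i\pm g_i\|^2$ over independent signs gives
$$\sum_i\|Cg_i\|^2\le\operatorname{sens}_{k,b}(C)^2.\tag{5}$$
Third, for finitely supported real sequences, Parseval's identity gives
$$\sum_{r\in\mathbb Z}\langle x^rv,f\rangle^2=\|vf\|^2.\tag{6}$$
Fourth, for $s+m<n$, column $s$ of $Q$ is $x^sq_s$ with $\deg q_s\le m$. Put $\eta_s=q_s(1)$. Then there is a polynomial $h_s$ of degree less than $m$ such that
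$$q_s=(1-x)h_s+\eta_sx^m,\qquad\|Be_s\|^2=\|h_s\|^2+(n-m-s)\eta_s^2.\tag{7}$$
The second equality holds because the prefix sums of $q_s$ are the $m$ coefficients of $h_s$, followed by the constant $\eta_s$.

*Proof of Lemma 1.* Let $g=\sum_{j<K}x^{jb}$. Let $\mathcal R$ be the set of integers in $[n/8,3n/8]$, so that $|\mathcal R|\ge n/8$. For $r\in\mathcal R$, both $x^rg$ and $x^rv$ are supported in $[0,n/2]$.

Put $J=\lfloor k/K\rfloor$ and $P=\lceil n/J\rceil$, so that $Kb\le P\le4nK/k$. A residue class modulo $P$ contains at most $J$ elements of $\mathcal R$. The corresponding translates of $g$ are disjoint and have admissible union. By (5),
$$\sum_{r\in\mathcal R}\|C(x^rg)\|^2\le\frac{4nK}k\operatorname{sens}_{k,b}(C)^2.$$
Summing (4) over $\mathcal R$ and using Cauchy–Schwarz gives
$$|\mathcal R|\,\langle g,v\rangle\le\sqrt{\frac{4nK}k}\,\operatorname{sens}_{k,b}(C)\Big(\sum_s\sum_{r\in\mathcal R}\langle x^rv,Qe_s\rangle^2\Big)^{1/2}.$$
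It remains to bound the inner sum by $O(A^2)\|Be_s\|^2$.

On $[0,n)$, the column $Qe_s$ agrees with $(1-x)Be_s$. So (6) gives the bound for $A_1$. If $m>n/4$, this also covers $A_2$, because $A_1\le\|(1-x)v\|_1\le\sqrt n\,\|(1-x)v\|\le2A_2$.

If $m\le n/4$, only columns $s\le n/2$ contribute, and these have $n-m-s\ge n/4$. By (6) and (7), the square root of the inner sum is at most
$$\|vq_s\|\le\sqrt m\,\|h_s\|\,\|(1-x)v\|+|\eta_s|\,\|v\|\le2A_2\|Be_s\|.\qquad∎$$

**Lemma 5 (A logarithmic test sequence).** *For each integer $L\ge1$ there is a nonnegative sequence $\phi$, supported in $(-L,L)$, with*
$$\max_{|x|=1}|(1-x)\phi(x)|\le1,\qquad\phi_t\ge\frac1\pi\Big(\log\frac L{|t|+1}-1\Big),\qquad\|\phi\|_1\le L,\qquad\|\phi\|\le2\sqrt L .$$

*Proof.* Let $a_j=\frac2\pi\big(\frac1{2j-1}-\frac1{2L}\big)$ and $\phi=\sum_{j=1}^La_j\mathbf 1_{(-j,j)}$. Then
$$|(1-e^{i\theta})\phi(e^{i\theta})|=\Big|\frac4\pi\sum_{j=1}^L\Big(1-\frac{2j-1}{2L}\Big)\frac{\sin((2j-1)\theta/2)}{2j-1}\Big|.$$
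The expression inside is a Fejér mean of the square wave $\operatorname{sign}(\sin y)$ at $y=\theta/2$, so its modulus is at most one. The bound on $\phi_t=\sum_{j>|t|}a_j$ follows from $1/(2j-1)\ge1/(2j)$. The norm bounds follow from the triangle inequality, since $(-j,j)$ contains $2j-1$ integers. ∎

*Proof of Theorem 1.* Since $\kappa\asymp1+\min\{k,T_0/b\}$, the quantity $\sqrt kH$ has the order of the sum of the two middle terms of $\Psi$. Thus $\sqrt kM\asymp\Psi$, and Lemma 4 gives the upper bound.

For the lower bound, note that $\mathcal E(B,C)\ge|B_{00}C_{00}|/\sqrt n=1/\sqrt n$. We may therefore assume that $n$ exceeds a large absolute constant. We apply Lemma 1 three times.

- Take $v_t=\max\{0,1-|t|/L\}$ with $L=\lceil T_0/16\rceil$, and $K=\min\{k,\lceil L/(2b)\rceil\}\asymp\kappa$. Then $v_{jb}\ge1/2$ for $j<K$, and $A_2\le\sqrt{2m/L}+\sqrt{2L/n}\lesssim(m/n)^{1/4}$. Hence $\mathcal E_p^*\gtrsim\sqrt kH$.
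- Take $v=\phi$ with $L=\lfloor n/8\rfloor$, and $K=1$. Since $A_1\le1$, we get $\mathcal E_p^*\gtrsim\sqrt k\log n$.
- If $n\ge100kb$, the same $\phi$ with $K=k$ gives $\mathcal E_p^*\gtrsim k\log(1+n/(kb))$. If $n<100kb$, the last term of $\Psi$ is $O(k)$, and the third term is at least $k$.

These bounds cover all four terms. ∎

### A.4 Properties of the Cost Function

**Lemma 6.** *For $N>0$ the following hold.*

*(a) The functions $\psi$ and $G$ are nondecreasing and concave, and*
$$\max\{\sqrt{N/m},N/b\}\le\psi(N)^2\le\sqrt{N/m}+2N/b.$$

*(b) The minimizer $T=T(N)$ is unique and satisfies $T^2\le Nm\le T^2+12T^4/b^2$. Put $c=\coth(b/(2T))$. Each of $\psi,G,T,c$ is nondecreasing in $N$, and is nonincreasing after division by $\sqrt N$.*

*(c) There is a $b$-periodic Lipschitz function $u$ with $u(0)=\psi(N)$, $\int_0^bu^2=N$ and $\int_0^bu'^2=1/m$.*

*Proof.* (a) The function $\psi^2$ is a minimum of positive increasing affine functions of $N$. So $\psi^2$ and $\psi$ are nondecreasing and concave, and $\psi^2/N$ is nonincreasing. The bounds follow from $\max\{1,1/y\}\le\coth y\le1+1/y$, with $T=\sqrt{Nm}$ for the upper bound.

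(b) The objective tends to infinity as $T\to0$ and as $T\to\infty$. Put $y=b/(2T)$ and $a=y/\sinh^2y$, so that $T\,dc/dT=a$. The first-order condition is
$$T^2(c+a)=Nm(c-a).\tag{8}$$
Equivalently,
$$Nm=T^2\rho(b/T),\qquad\rho(z)=\frac{\sinh z+z}{\sinh z-z}.$$
The function $\rho$ decreases and satisfies $1\le\rho(z)\le1+12/z^2$. This gives uniqueness, the two inequalities, and both monotonicity claims for $T$. The claims for $c$ follow because $\coth y$ decreases and $y\coth y$ increases. Those for $\psi$ and $G$ follow from the proof of (a).

(c) Extend $U(t)=\cosh((t-b/2)/T)/\sinh y$ periodically from $[0,b]$. Then
$$U(0)=c,\qquad\int_0^bU^2=T(c+a),\qquad\int_0^bU'^2=(c-a)/T.$$
By (8), the numbers $T(c+a)/N$ and $m(c-a)/T$ have a common value $\Lambda$. It satisfies $\Lambda(N/T+T/m)=2c$, so $c^2/\Lambda=\psi(N)^2$. Take $u=U/\sqrt\Lambda$. ∎

From now on we work in the setting of Theorem 2. Put $\nu=(m/n)^{1/8}\to0$ and $\bar G=G(n)$. All $o(\cdot)$ terms are uniform in the indices that appear. We need three consequences of Lemma 6(a).

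**(F1)** If $0\le D=o(n)$, then $G(N+D)-G(N)\le\psi(D)=o(\bar G)$, where $\psi(0)=0$.

**(F2)** Suppose $0\le G_t'=O(\bar G)$ and $\sum_{t<n}|G_t'-G(n-t)|=o(n\bar G)$. Then replacing $G(n-t)$ by $G'_t$ changes $\Upsilon$ by a factor $1+o(1)$.

Indeed, each inner sum in $\Upsilon^2$ is $O(k\bar G)$, so $\Upsilon^2$ changes by $o(k\bar G^2)$. Concavity gives $\sum_tG(n-t)\ge n\bar G/2$, and then Cauchy–Schwarz gives $\Upsilon^2\ge k\bar G^2/4$.

**(F3)** If $k\to\infty$, then $\Upsilon^2\sim\frac1{nb}\big(\sum_{t<n}G(n-t)\big)^2$.

Indeed, by monotonicity the inner sums differ by at most $\bar G$, while their mean is at least $k\bar G/2$.

*Proof of Corollary 1, given Theorem 2.* In case (a), Lemma 6(a) gives $G(N)=(N/m)^{1/4}+o(\bar G)$ for $N\le n$. Apply (F2). The sum over $\ell$ becomes a Riemann sum, of mesh $1/b\to0$, for the monotone integrand in $\alpha_k^2$.

In case (b) we have $b=o(T_0)$. Taking $T=\sqrt{bT_0}$ gives, for $N\le n$,
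$$\frac Nb\le\psi(N)^2\le\frac Nb+\frac N{2T}+\frac T{2m}+\frac{T^2}{bm}=\frac Nb+o(k).$$
Now apply (F3). ∎

### A.5 Upper Bound in Theorem 2

We first build a rectangular factorization. The following lemma makes it square.

**Lemma 7.** *Let $E=\tilde B\tilde C$, where each column of $F=E^{-1}\tilde B$ is supported on at most $m+1$ consecutive indices. Then $\mathcal E_p^*\le\mathcal E(\tilde B,\tilde C)$.*

*Proof.* Since $F\tilde C=I$, the matrix $FF^\top$ is positive definite. Its $(s,t)$ entry vanishes for $|s-t|>m$. Cholesky factorization preserves this property (Golub & Van Loan, 2013, §4.3). So $FF^\top=QQ^\top$ with $Q$ lower triangular of bandwidth $p$.

Now $\|EQ\|_F=\|\tilde B\|_F$. Also $Q^{-1}=(Q^{-1}F)\tilde C$, and $Q^{-1}F$ has orthonormal rows. Hence $\operatorname{sens}_{k,b}(Q^{-1})\le\operatorname{sens}_{k,b}(\tilde C)$. ∎

*Step 1: Reduction to $m\le b$.* If $m>b$, then $k>n/m\to\infty$. Replace $m$ by $b$, which shrinks the class and can only increase $\psi$. Taking $T=bk^{1/4}$ shows that the new $\psi(N)^2$ is at most $N/b+O(k^{3/4})$ for $N\le n$. The old value was at least $N/b$, and $\bar G\ge\sqrt k$. By (F2), $\Upsilon$ changes by a factor $1+o(1)$. So assume $m\le b$.

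*Step 2: Budget allocation.* For $0\le t<n$, let $N_t=n-t+\nu n$. Write $\psi_t,G_t,T_t,c_t$ for the values at $N_t$. (In this section $T_0$ has this meaning too.) Put
$$W_t=\sum_{0\le s<n,\ s\equiv t\ (\mathrm{mod}\ b)}G_s.$$
By (F1) and (F2), $\sum_tG_tW_t=\sum_{\ell<b}W_\ell^2\sim n\Upsilon^2$.

By Lemma 6(b), the sequences $\psi_t,G_t,T_t$ are nonincreasing, and
$$X_{t+1}\ge e^{-1/(2\nu n)}X_t\qquad\text{for }X\in\{G,c,W\}.\tag{9}$$
For $W$, this holds term by term within an epoch. At an epoch boundary it follows from $W_0\ge W_{b-1}$.

Lemma 6(b) and $m\le b$ also give $T_t\le\sqrt{2nm}=\sqrt2\,\nu^4n$ and $\nu^{-7}\le(T_t/m)^2+12(T_t/m)^4$. Thus
$$m=o(T_t),\qquad T_t=o(\nu n).\tag{10}$$

We claim that every admissible set $t_0<t_1<\cdots$ satisfies
$$\sum_jG_{t_j}/W_{t_j}\le1.\tag{11}$$
Extend $G_t$ by zero outside $[0,n)$. On $[0,n)$ it is positive and concave, hence log-concave. So for $D>0$ and $t\in[0,n)$, the ratio $G_{t+D}/G_t$ is nonincreasing in $t$, and $G_{t-D}/G_t$ is nondecreasing. It follows that
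$$S(t)=\frac{\sum_{j\ge0}G_{t+jb}}{\sum_{j\ge0}G_{t+jb}+\sum_{j\ge1}G_{t-jb}}$$
is nonincreasing. Set $S(t)=0$ for $t\ge n$. Then $G_t/W_t=S(t)-S(t+b)$ and $S(t_j+b)\ge S(t_{j+1})$. So the sum in (11) is at most $S(t_0)\le1$.

*Step 3: Construction.* Split $[0,n)$ into consecutive blocks $J_0,\dots,J_{n'-1}$ of length $m$, the last possibly shorter. Let $[i]$ denote the last index of $J_i$. Set $y_{n'}=0$ and, for $i<n'$,
$$\lambda_i=e^{-m/T_{[i]}},\qquad y_i=\frac{\psi_{[i]}}{c_{[i]}W_{[i]}},\qquad\sigma_i^2=y_i-\lambda_i^2y_{i+1}.$$
By (9), $y_{i+1}\le e^{m/(\nu n)}y_i$. With (10), this gives
$$\sigma_i^2\ge(1-o(1))\,2my_i/T_{[i]}>0.\tag{12}$$

Let $E_i$ be the prefix-sum matrix of size $|J_i|$, and put
$$B_1=\bigoplus_iW_{[i]}^{1/2}E_i^{1/2},\qquad C_1=\bigoplus_iW_{[i]}^{-1/2}E_i^{1/2}.$$
The matrix $E_i^{1/2}$ is lower triangular Toeplitz with coefficients $4^{-j}\binom{2j}j$, which are at most $(\pi j)^{-1/2}$ for $j\ge1$. Its squared column norms are therefore at most $2+\frac1\pi\log n$.

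Define $C_2\in\mathbb R^{n'\times n}$ by $(C_2)_{it}=\sigma_i\lambda_j\cdots\lambda_{i-1}$ for $t\in J_j$ with $j\le i$, and zero otherwise. Empty products equal one. Define $B_2\in\mathbb R^{n\times n'}$ by letting column $i$ equal $1/\sigma_i$ on $J_{i+1}$, $(1-\lambda_i)/\sigma_i$ on all later blocks, and zero elsewhere.

Consider the entry of $B_2C_2$ with row in $J_a$ and column in $J_j$. It is zero if $a\le j$. If $a>j$, it equals
$$\lambda_j\cdots\lambda_{a-2}+\sum_{i=j}^{a-2}(1-\lambda_i)\lambda_j\cdots\lambda_{i-1}=1.$$
Hence $E=B_1C_1+B_2C_2=\tilde B\tilde C$, where $\tilde B=[B_1\ B_2]$ and $\tilde C$ stacks $C_1$ and $C_2$. Each column of $\tilde B$ is zero before some block and constant after it, so Lemma 7 applies.

*Step 4: Frobenius norm.* By (12), column $i$ of $B_2$ has squared norm at most
$$\frac{m+N_{[i]}m^2/T_{[i]}^2}{\sigma_i^2}\le(1+o(1))\frac m{2y_i}\Big(\frac{T_{[i]}}m+\frac{N_{[i]}}{T_{[i]}}\Big)=(1+o(1))\,m\,\psi_{[i]}W_{[i]}.$$
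Adding $B_1$ gives $\|\tilde B\|_F^2\le(1+o(1))\sum_imG_{[i]}W_{[i]}$.

By (9), each term except the last two is at most $(1+o(1))\sum_{t\in J_{i+1}}G_tW_t$. The last two are $O(mk\bar G^2)=o(n\Upsilon^2)$. Thus $\|\tilde B\|_F^2\le(1+o(1))n\Upsilon^2$.

*Step 5: Sensitivity.* Fix an admissible set. Its elements lie in distinct blocks, because $m\le b$. The Gram matrix of $\tilde C$ has nonnegative entries, so $\|\tilde CY\|_F^2$ is at most the sum of its entries over this set. Charge to each element its diagonal entry and twice its entries with later elements.

Consider an element $t\in J_i$. Its charge from $C_1$ is at most $(2+\frac1\pi\log n)/W_{[i]}$. By the definition of the $\sigma_i$, columns of $C_2$ in blocks $i\le i'$ have inner product
$$\lambda_i\cdots\lambda_{i'-1}y_{i'}\le y_i\,e^{-(i'-i)m/T'},\qquad\text{where }\frac1{T'}=\frac1{T_{[i]}}-\frac1{\nu n}.$$
Here $T'\sim T_{[i]}$ by (10). The $j$-th later element has $(i'-i)m\ge jb-m$. So the charge from $C_2$ is at most
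$$y_i\Big(1+2\sum_{j\ge1}e^{-(jb-m)/T'}\Big)\le y_ie^{m/T'}\coth\frac b{2T'}\le y_ie^{m/T'}\frac{T'}{T_{[i]}}c_{[i]}=(1+o(1))\frac{\psi_{[i]}}{W_{[i]}}.$$
The total charge of $t$ is at most $(1+o(1))G_{[i]}/W_{[i]}$, which by (9) is at most $(1+o(1))G_t/W_t$. Now (11) gives $\operatorname{sens}_{k,b}(\tilde C)^2\le1+o(1)$. With Step 4 and Lemma 7, we obtain $\mathcal E_p^*\le(1+o(1))\Upsilon$. ∎

### A.6 Lower Bound in Theorem 2

We repeat the argument of Lemma 1 with test sequences that lose only a factor $1+o(1)$. Let $K=\lceil\nu^2k\rceil$.

**Lemma 8 (Sharp test sequences).** *There are an integer $P\sim Kb$, equal to $b$ when $K=1$, and a random indicator $g$ of $K$ points whose translates by multiples of $P$ are disjoint and have $b$-separated union, with the following property. For each $N\in[\nu n,n]$ there is a random sequence $v$ such that:*

- *(i) $g$ and $v$ are supported in $[-2\nu^2n,2\nu^2n]$;*
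- *(ii) $\langle g,v\rangle\ge K(G(N)-o(\bar G))$ for every outcome;*
- *(iii) for every real $q=(1-x)h+\eta x^m$ with $\deg h<m$,*
$$\mathbb E\|vq\|^2\le(1+o(1))K(\|h\|^2+N\eta^2).$$

*Proof.* For (iii), normalize $\|h\|^2+N\eta^2=1$. Let $h^\perp=h-\frac{h(1)}m\mathbf 1_{[0,m)}$, so that
$$h(1)^2/m+\|h^\perp\|^2+N\eta^2=1.\tag{13}$$

*Step 1: A slowly varying sequence.* Let $\omega$ equal one on $[-\nu^3n,(K-1)b+\nu^3n]$ and fall linearly to zero over a further length $\nu^3n$ on each side. Put $f=\omega u$, with $u$ from Lemma 6(c).

Since $\nu^2n\le Kb$, the support of $f$ is covered by at most $(1+4\nu)K$ intervals of length $b$. Also $|\omega'|\sqrt N\le\nu/\sqrt m$. Therefore
$$\|f\|_{L^2}^2\le(1+o(1))KN,\qquad\|f'\|_{L^2}^2\le(1+o(1))K/m.$$

Let $R=\lceil\nu^6n\rceil=\lceil m/\nu^2\rceil$ and $\bar v_t=\frac1R\int_t^{t+R}f$. This is a moving average, of length $R$, of the sequence $\int_t^{t+1}f$. That sequence has norm at most $\|f\|_{L^2}$, and its difference sequence has norm at most $\|f'\|_{L^2}$. Hence
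$$\|\bar v\|\le\|f\|_{L^2},\qquad\|(1-x)\bar v\|\le\|f'\|_{L^2},\qquad\|(1-x)^2\bar v\|\le\frac2R\|f'\|_{L^2}.\tag{14}$$

Let $0\le j<K$. On $[jb,jb+2R]$ we have $\omega=1$, and Cauchy–Schwarz gives
$$|u-u(0)|^2\le2R(1+2R/b)/m=O(\nu^{-2}+\nu^4k).$$
This is $o(\bar G^2)$, because $\bar G^2\ge\max\{\nu^{-4},k\}$. Thus
$$\bar v_t=\psi(N)+o(\bar G)\qquad\text{for }jb\le t\le jb+R.\tag{15}$$

Put $q_0=h(1)(1-x)+\eta(1+x)/2$. For $|x|=1$, the complex numbers $1-x$ and $1+x$ are perpendicular, so $|q_0|^2\le h(1)^2|1-x|^2+\eta^2$. From $|1-x^j|\le j|1-x|$ and $\|h\|_1\le\sqrt m$ we also get
$$|q-q_0|\le m^{3/2}|1-x|^2+mN^{-1/2}|1-x|.$$
By (14), $\|\bar v(q-q_0)\|\lesssim\sqrt K(m/R+\sqrt{m/N})=o(\sqrt K)$. Consequently
$$\|\bar vq\|^2\le K\big(h(1)^2/m+N\eta^2+o(1)\big).\tag{16}$$

If $\psi(n)>\log^2n$, then $\log n=o(\bar G)$. In this case $v=\bar v$, $g=\sum_{j<K}x^{jb}$ and $P=Kb$ prove the lemma.

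*Step 2: The logarithmic term.* Otherwise, Lemma 6(a) gives $K\le k\le\log^4n$ and $m\ge n/\log^8n$. Put $\Delta=\lceil n/\log^{20}n\rceil$ and $L=\lceil n/\log^{40}n\rceil$. Then
$$\Delta=o(b),\qquad K\Delta=o(m),\qquad KL/\Delta=o(1),\qquad K\sqrt{L/m}=o(1).$$

Let $g=\sum_{j<K}x^{j(b+\Delta)+\xi_j}$, where the $\xi_j$ are independent and uniform on $\{0,\dots,\Delta-1\}$. Take $P=K(b+\Delta)$ if $K>1$, and $P=b$ if $K=1$. The separation requirement holds in both cases.

Set $v=\bar v+g\phi$, with $\phi$ from Lemma 5. Property (i) is immediate. Property (ii) follows from (15), since $K\Delta\le R$, $\phi\ge0$ and $\phi_0\ge\frac1\pi\log n-O(\log\log n)$.

For (iii), write $q=(1-x)h^\perp+q_1$ with $q_1=\frac{h(1)}m(1-x^m)+\eta x^m$. Then $\|q_1\|_1\le3/\sqrt m$, so for every outcome
$$\|g\phi q_1\|\le6K\sqrt{L/m}=o(1).$$
On the unit circle, independence gives $\mathbb E|g|^2\le K+|\mathbb Eg|^2$. Summing a geometric series gives $|(1-x)\mathbb Eg|\le2K/\Delta$. Since $|(1-x)\phi|\le1$ and $|\phi|\le L$,
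$$|(1-x)\phi\,\mathbb Eg|\le2KL/\Delta=o(1),\qquad\mathbb E|(1-x)\phi g|^2\le K+o(1).$$
Together with the bound for $q_1$, these imply
$$\|(\mathbb Eg)\phi q\|=o(1),\qquad\mathbb E\|g\phi q\|^2\le K(\|h^\perp\|^2+o(1)).$$
Since $\bar v$ is deterministic,
$$\mathbb E\|vq\|^2=\|\bar vq\|^2+2\langle\bar vq,(\mathbb Eg)\phi q\rangle+\mathbb E\|g\phi q\|^2.$$
By (13) and (16), this is at most $(1+o(1))K$. ∎

*Proof of the lower bound in Theorem 2.* Fix any banded inverse factorization of bandwidth $p$. Split $[0,n)$ into consecutive intervals of length $\lceil\nu n\rceil$, the last possibly shorter, and discard the last three. For each remaining interval $I$, put $N_I=n-m-\max I\ge\nu n$. Let $v_I$ be the sequence from Lemma 8 for $N=N_I$.

Call $r\in I$ *good* if its distance from the complement of $I$ exceeds $3\nu^2n$. All but $O(\nu n)$ indices are good. For good $r\in I$, put $v^{(r)}=x^rv_I$. Both $x^rg$ and $v^{(r)}$ are supported in $I$. Since $m\le\nu^2n$, only columns of $Q$ indexed by $I$ meet the support of $v^{(r)}$. So (6), (iii) and (7) give
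$$\sum_{r\text{ good}}\mathbb E\|Q^\top v^{(r)}\|^2\le\sum_I\sum_{s\in I}\mathbb E\|v_Iq_s\|^2\le(1+o(1))K\|B\|_F^2.\tag{17}$$

By (ii) and (F1), good indices satisfy $\langle x^rg,v^{(r)}\rangle\ge K(G(n-r)-\zeta\bar G)$ for some deterministic $\zeta=o(1)$. Let $\mathcal G$ be the set of good $r$ for which this lower bound is positive. Put $G_r'=G(n-r)-\zeta\bar G$ for $r\in\mathcal G$, and $G'_r=0$ otherwise. This sequence satisfies the hypothesis of (F2).

Fix a residue $\ell$ modulo $P$. The translates $x^rg$ with $r\in\mathcal G$ and $r\equiv\ell$ form a $b$-separated subset of $[0,n)$. It is admissible because $n=kb$. By (4), (5) and Cauchy–Schwarz, every outcome satisfies
$$K^2\Big(\sum_{r\equiv\ell}G_r'\Big)^2\le\operatorname{sens}_{k,b}(C)^2\sum_{r\in\mathcal G,\ r\equiv\ell}\|Q^\top v^{(r)}\|^2.$$
Sum over $\ell$, take expectations and use (17). This gives
$$\mathcal E(B,C)^2\ge(1-o(1))\frac Kn\sum_{\ell=0}^{P-1}\Big(\sum_{r\equiv\ell\ (\mathrm{mod}\ P)}G_r'\Big)^2.$$

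If $K=1$, then $P=b$, and the right side is $(1-o(1))\Upsilon^2$ by (F2).

If $K>1$, then $k>\nu^{-2}\to\infty$. By Cauchy–Schwarz and $P\sim Kb$, the right side is at least $\frac{1-o(1)}{nb}\big(\sum_rG_r'\big)^2$. Since $\sum_rG'_r\sim\sum_rG(n-r)$, this is $(1-o(1))\Upsilon^2$ by (F3).

None of the error terms depends on the factorization. Hence $\mathcal E_p^*\ge(1-o(1))\Upsilon$. ∎
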